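\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Greedy Kernel Dependence Networks Resist Label Noise\\ to Polynomial Depth on Separated Analytic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kernel Dependence Network is trained one layer at a time by maximizing the Hilbert--Schmidt Independence Criterion, with no added regularizer. Wu, Masoomi, Gretton and Dy asked why it generalizes. For a class of noisy problems, we prove that greedy training is the cause. The data lie on separated, piecewise analytic regions of fixed dimension $m$, with density bounded below and bounded label noise. The network uses exact Gaussian feature maps, a small bandwidth in its second layer, and any fixed bandwidth below $1$ afterwards. Given $n$ samples, with high probability every greedy network, however wide, predicts the Bayes label on the whole support at all depths from $2$ to $n^{1/(2m)}/\mathrm{polylog}\,n$. Over these depths its kernel approaches the population optimum. In contrast, for two noisy classes with bounded density on unions of cubes and unrestricted widths, there is a depth $O(\log n)$ at which every end-to-end maximizer of the same objective has constant excess risk. Low rank does not explain the difference: for two classes, the width that the deep greedy layers select is exactly one plus the number of mislabeled samples. For arcsine densities on full-dimensional cubes, the guarantee on the kernel extends to depth $n^{1/m}/\mathrm{polylog}\,n$, which is optimal up to logarithmic factors.
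\end{abstract}

\section{Network Model}
Let $(x_i,y_i)$, $i\le n$, be independent copies of a pair $(X,Y)$ in $\R^d\times\{1,\dots,\tau\}$, where $\tau\ge2$. Write $e_a$ for the one-hot vector of class $a$, $\hat\pi$ for the vector of label frequencies, and $\Gamma_{ij}=(e_{y_i}-\hat\pi)\cdot(e_{y_j}-\hat\pi)$. The Hilbert--Schmidt Independence Criterion (HSIC) \cite{gretton} between a kernel $K$ and the labels is
\[
\cH(K)=\frac1{n^2}\sum_{i,j}\Gamma_{ij}K(x_i,x_j).
\]
We study the Kernel Dependence Network (KNet) of Wu et al.\ \cite{knet,closed}. Its activation function is the Gaussian feature map
\begin{equation}\label{eq:psi}
\Psi_\sigma(z)=e^{-z\cdot z/2\sigma^2}\bigoplus_{j\ge0}\frac{z^{\otimes j}}{\sigma^j\sqrt{j!}},
\qquad \Psi_\sigma(z)\cdot\Psi_\sigma(z')=e^{-(z-z')\cdot(z-z')/2\sigma^2}.
\end{equation}
The weights satisfy $W_l^TW_l=I$, so they matter only through the orthogonal projection $P_l=W_lW_l^T$. We take the first weight matrix to be square, which makes $P_1=I$. The layer outputs and their kernels are
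\[
r_1(x)=\Psi_{\sigma_1}(x),\qquad r_l(x)=\Psi_{\sigma_l}\big(P_l\,r_{l-1}(x)\big),\qquad K_l(x,x')=r_l(x)\cdot r_l(x').
\]
The rank of $P_l$ is at most the \emph{width} $q_l$, and the widths are \emph{free} if every $q_l=\infty$. All layers $l\ge3$ share one bandwidth $\sigma\in(0,1)$. A network of depth $L$ labels $x$ by the class whose mean training output is nearest to $r_L(x)$.

We call a network \emph{greedy} if each $P_l$, $l\ge 2$, maximizes $\cH(K_l)$ with the earlier layers held fixed. This is the training problem of \cite{knet}. We call it \emph{end-to-end} if $P_2,\dots,P_L$ jointly maximize $\cH(K_L)$.

In practice a greedy layer is computed by the iterative spectral method (ISM) \cite{ism}. Let $r_i=r_{l-1}(x_i)$ be the inputs of the layer, let $K^P$ be the output kernel produced by a projection $P$, and put
\begin{equation}\label{eq:Q}
\cQ(P)=-\frac1{2n^2}\sum_{i,j}\Gamma_{ij}K^P(x_i,x_j)\,(r_i-r_j)(r_i-r_j)^T .
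\end{equation}
An ISM step replaces $P$ by the projection onto leading eigenvectors of $\cQ(P)$. It keeps either the $q_l<\infty$ largest eigenvalues or all eigenvalues above a tolerance $\vartheta\ge0$. The initialization is the step from $P=0$, and we call the later steps \emph{updates}.

Wu et al.\ show that some sequence of weights and bandwidths drives $\cH(K_L)$ to its optimum on the training set. Following observations of Ma et al.\ \cite{ma}, they ask why such a network also generalizes, and they point to a penalty hidden in the objective. They do not bound the test error. The question is sharpest under label noise, where the training optimum memorizes every wrong label. The architecture can do so quickly, because layers $2,\dots,L$ can stretch distances by
\[
\Lambda_L=\sigma_2^{-1}\sigma^{-(L-2)},
\]
which resolves individual samples after $O(\log n)$ layers.

Greedy training is usually analyzed as a handicap: it discards information \cite{wang} and cannot correct early features \cite{allenzhu}. Yet local training has been seen to reach lower test error than backpropagation \cite{nokland}, sometimes at a higher training loss \cite{mansur}. We prove such an advantage for KNet, under the assumptions stated next.

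\section{Theoretical Origin of Generalization}
\textbf{Assumptions and Notation. }
Let $\eta(x)=\E[e_Y\mid X=x]$, $\pi=\E\, e_Y$ and $\bar\Gamma(x,x')=(\eta(x)-\pi)\cdot(\eta(x')-\pi)$. The population HSIC is $\bar\cH(K)=\E[\bar\Gamma(X,X')K(X,X')]$, where $X'$ is an independent copy of $X$.
\begin{enumerate}[label=(A\arabic*)]
\item The support $S$ of $X$ is a union of disjoint nonempty compact \emph{regions} $S_1,\dots,S_\tau$. The law of $X$ is a finite mixture of laws of the form $\chi(U)$. Here $U$ has a density bounded away from zero on $[-1,1]^m$, and $\chi$ is a nonconstant map of this cube into one region that is real-analytic near the cube.
\item For some $\gamma>0$, we have $\bar\Gamma(x,x')\ge\gamma$ within a region and $\bar\Gamma(x,x')\le-\gamma$ across regions, and $\eta_a\ge\eta_b+\gamma$ on $S_a$ for $b\ne a$. If $\tau\ge3$, we also require $\PP(X\in S_a\mid Y=a)>1/2$ for every $a$.
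\end{enumerate}
Assumption (A1) covers unions of boxes, interlocking spirals and analytic surfaces. The sign condition in (A2) is the population form of the sign pattern of $\Gamma$ used in \cite{knet}. For two balanced classes, (A2) says only that labels are flipped with probability bounded away from $1/2$, and this probability may depend on $x$ arbitrarily. The Bayes label on $S_a$ is $a$, and a sample is \emph{mislabeled} if its label differs from the Bayes label.

Let $\nu=2m$. If every density in (A1) is at least a positive multiple of the arcsine density $\prod_j(1-u_j^2)^{-1/2}$, we may take $\nu=m$ instead. Our depth scale is
\[
N=\frac{(n/\log n)^{1/\nu}}{\log(1/\sigma_2)} .
\]
The map $\Psi_\sigma$ turns a distance $B$ into $T(B)=(2-2e^{-B^2/2\sigma^2})^{1/2}$. Since $\sigma<1$, $T$ has a unique positive fixed point $B_*$, which attracts every $B>0$. Let $K^0(x,x')$ indicate that $x$ and $x'$ share a region, and set $K^*=1-\frac12B_*^2(1-K^0)$. This is the indicator kernel of the Bayes labels at the separation that bandwidth $\sigma$ can sustain. Our main result follows, and its proof is in App.~\ref{app:main}.

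\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and fix $\sigma_1>0$ and $\sigma\in(0,1)$. There are constants $c,C>0$ and $\sigma_0,\kappa\in(0,1)$ such that, for $n\ge C$ and $\sigma_2\in[1/n,\sigma_0]$, the following hold with probability at least $1-1/n$. They hold simultaneously for all widths $\tau-1\le q_l\le\infty$, all greedy networks and all depths $2\le L\le cN$.
\begin{enumerate}[label=\Roman*.]
\item The network predicts the Bayes label at every point of $S$.
\item Its kernel satisfies
\begin{equation}\label{eq:rate}
\sup_{x,x'\in S}|K_L(x,x')-K^*(x,x')|\le C\big(\kappa^L+e^{-cN}\big).
\end{equation}
No network of the same depth and bandwidths exceeds its population HSIC by more than the right side.
\item Parts I and II remain true if the layers $l\ge3$ are computed by ISM with any positive number of updates, using either a width $q_l\ge\tau-1$ or a tolerance $\vartheta\le c$. With a tolerance $\vartheta\in[e^{-cN},c]$, they hold at every depth $L\ge2$.
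\end{enumerate}
\end{theorem}

For example, $\sigma_1=1$, $\sigma_2=1/n$ and $\sigma=1/2$ serve every distribution in the class once $n$ is large. ISM does not have to converge.

Why does the noise not take over after $O(\log n)$ layers? Once the regions form tight clusters, the matrix in Eq.~\eqref{eq:Q} is at most a signal term of rank $\tau-1$ minus a multiple of the \emph{population} covariance, up to an error $e^{-cN}$ (Eq.~\eqref{eq:penalty} below). This is a quantitative form of the penalty proposed in \cite{knet}. It forces every further direction that a layer keeps to have exponentially small amplitude. The inequality needs the features to stay bounded on a complex neighborhood of the data, and a general layer can shrink that neighborhood by a constant factor. We show that a greedy layer shrinks it by only an $O(1/N)$ fraction, so the argument renews itself for order $N$ layers.

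The closest earlier result is due to Belkin \cite{belkin}, who used analytic approximation to show that a norm ball of one smooth kernel has very small capacity. We borrow that viewpoint. Here the kernel is relearned from the noisy labels at every layer, so its smoothness has to be derived from optimality. Spending a width of analyticity in many small steps is an idea from Nekhoroshev's stability theory \cite{nekhoroshev}. Exponentially fast convergence to the Bayes risk under strong margin conditions is known for shallow methods \cite{koltchinskii}, and delayed memorization is known as a function of training time \cite{li}. Among layer-wise methods, \cite{daniely,dandi} treat the learning of hierarchical targets, and \cite{beaglehole} proves collapse onto the training labels. We know of no earlier proof that an unregularized layer-wise method withstands label noise at depths far beyond those at which its architecture can memorize.

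\textbf{On Width. }
Wu et al.\ propose to read the width of a layer from the spectrum of $\cQ$. One might expect that the greedy layers generalize because this width is small. The next theorem, proved in App.~\ref{app:width}, shows that it grows linearly in $n$ under label noise.

\begin{theorem}\label{thm:width}
In Thm.~\ref{thm:main}, let $\tau=2$, let the widths be free, and let $n_{\rm err}$ be the number of mislabeled samples. With the same probability, for every greedy network and every $3\le l\le cN$:
\begin{enumerate}[label=\Roman*.]
\item $\cQ(P_l)$ has exactly $1+n_{\rm err}$ positive eigenvalues;
\item the points $P_l\,r_{l-1}(x_i)$, $i\le n$, span an affine space of dimension exactly $1+n_{\rm err}$.
\end{enumerate}
\end{theorem}

Each layer therefore carries one direction for the signal and one for every wrong label. By the law of large numbers, the selected width divided by $n$ is a consistent estimate of the Bayes error.

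\textbf{On Depth. }
Without a tolerance, some limit on the depth is necessary. The proof of the following statement is in App.~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Suppose that $S$ contains a $d$-dimensional cube, the widths are free and $\sigma_2\le\sigma$. There are $c,C>0$ such that every dataset with $n\ge2$ admits a greedy network and a point $x^*\in S$ with $K_L(x^*,x_i)\le1-c$ for all $i$ and all $L\ge Cn^{1/d}\log n$.
\end{proposition}

For large $n$, this violates Eq.~\eqref{eq:rate} as soon as the region of $x^*$ contains a sample. For mixtures of arcsine laws on $d$-dimensional cubes we have $\nu=d$. In that case the range of depths in Part II of Thm.~\ref{thm:main} is optimal up to logarithmic factors.

\section{Comparison with End-to-End Training}
\textbf{Setting. }
Could Thm.~\ref{thm:main} be a property of HSIC and the constraint $W_l^TW_l=I$ alone? To decide this, we keep the data, the architecture and the objective, and change only the order of optimization. We use the following special case of (A1) and (A2), with $m=d$.
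\begin{enumerate}[label=(B)]
\item There are two regions, each a finite union of closed $d$-dimensional cubes. The density of $X$ is bounded above and away from zero on $S$, (A2) holds, and the Bayes error is positive.
\end{enumerate}

\textbf{Results. }
The \emph{excess risk} of a network is its test error minus the Bayes error. The next theorem is proved in App.~\ref{app:e2e}.

\begin{theorem}\label{thm:e2e}
Assume (B) and free widths, and fix $\sigma_1>0$ and $\sigma,\epsilon\in(0,1)$. There are $c,C>0$ such that, if $n,L\ge C$, $\sigma_2\le\sigma$ and $\Lambda_L\ge Cn^{1/d}$, then with probability at least $1-\epsilon$:
\begin{enumerate}[label=\Roman*.]
\item every end-to-end network of depth $L$ has training error at most $\epsilon$ and excess risk at least $c\,n\Lambda_L^{-d}$;
\item some network whose objective is within $\epsilon$ of the end-to-end maximum predicts a single label on a set of probability at least $1-\epsilon$.
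\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sep}
Assume (B) and free widths, and fix $\sigma_1>0$ and $\sigma,\epsilon\in(0,1)$. There is $c>0$ such that, for large $n$ and $n^{-1/d}\le\sigma_2\le\min(\sigma_0,\sigma)$, some depth $L=O(\log n)$ has the following property. With probability at least $1-\epsilon-1/n$, every greedy network of depth $L$ has excess risk zero, and every end-to-end network of depth $L$ has excess risk at least $c$. If $\sigma_2=n^{-1/d}$, then $L$ is a constant.
\end{corollary}
\begin{proof}
Take the smallest $L$ allowed by Thm.~\ref{thm:e2e}. Since $\sigma_2^{-1}\le n^{1/d}$ and each layer multiplies $\Lambda_L$ by $1/\sigma$, we have $\Lambda_L=O(n^{1/d})$ and $L=O(\log n)$, with $L=O(1)$ if $\sigma_2=n^{-1/d}$. This depth is within the range of Thm.~\ref{thm:main}.
\end{proof}

\textbf{Limitations. }
The regions must be separated, the dimension is fixed, and the constants depend on the distribution. We analyze exact feature maps, whereas the implementation in \cite{knet} uses random features. The second layer is solved globally and already predicts the Bayes label. Thm.~\ref{thm:main} therefore describes what further layers preserve and sharpen, and it does not show that they are needed. Prop.~\ref{prop:sharp} concerns the kernel, and the depth at which greedy networks begin to misclassify remains open. Thm.~\ref{thm:e2e} concerns global maximizers, so it makes no claim about gradient descent, and its lower bound decays beyond the depth of Cor.~\ref{cor:sep}.

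\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The letters $c,C$ denote positive constants that depend only on the distribution, $\sigma_1$ and $\sigma$, and $n$ is large.

\subsection{Tools}
A \emph{contraction} is a symmetric operator with $0\preceq M\preceq I$. For layer $l$ with input $r$, it defines the kernel $K^M(x,x')=\exp(-\|M^{1/2}(r(x)-r(x'))\|^2/2\sigma_l^2)$. The gradient of $M\mapsto\cH(K^M)$ is $\cQ(M)/\sigma_l^2$. The objective depends only on the compression of $M$ to $\cD=\mathrm{span}\{r_i-r_j\}$.

\begin{lemma}\label{lem:dilate}
Let $M$ be a contraction on a finite-dimensional subspace $\mathcal F$ of an infinite-dimensional Hilbert space. Some orthogonal projection $P$ of the same rank satisfies $u\cdot Pv=u\cdot Mv$ for all $u,v\in\mathcal F$.
\end{lemma}
\begin{proof}
Let $(\lambda_j,u_j)$ be the nonzero eigenpairs of $M$, and take orthonormal $u_j'\perp\mathcal F$. Project onto the span of the vectors $\sqrt{\lambda_j}\,u_j+\sqrt{1-\lambda_j}\,u_j'$.
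\end{proof}

Hence a greedy layer is optimal among all contractions of rank at most $q_l$. The attainable sequences of sample Gram matrices form a compact set, so greedy and end-to-end networks exist. Columns orthogonal to $\cD$ do not affect the objective, so a maximizer among projections of rank exactly $q_l$ is also greedy.

\textbf{Complex extension. }
On complex vectors, the dot denotes the bilinear product and $\|\cdot\|$ the Hermitian norm. The map $\Psi_\sigma$ is entire, and $\|\Psi_\sigma(z)\|=\exp(\|\mathrm{Im}\,z\|^2/\sigma^2)$. Cauchy's estimates on a disc of radius $\sigma$ give
\begin{equation}\label{eq:cauchy}
\|\Psi_\sigma(z+\zeta)-\Psi_\sigma(z)\|\le6\|\zeta\|/\sigma\qquad\text{for real $z$ and complex $\zeta$ with }\|\zeta\|\le\sigma/2 .
\end{equation}
On real vectors, $\Psi_\sigma$ is $1/\sigma$-Lipschitz.

Let $\Omega$ be the disjoint union of the cubes in (A1), with the mixture law. We write $x_i=\chi(\omega_i)$ and regard all functions of $x$ as functions on $\Omega$. Let $\Omega_s$ be obtained by replacing each factor $[-1,1]$ with the ellipse $\{\cos w:|\mathrm{Im}\,w|\le s\}$, and let $\|f\|_s=\sup_{\Omega_s}\|f\|$. There is $s_0\in(0,1]$ such that the maps $\chi$, and hence all layers, are holomorphic near $\Omega_{s_0}$. Moreover $\|r_1\|_{s_0}\le C$.

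Let $\cP_k$ consist of the functions that are, on each cube, polynomials of degree at most $k$ in each variable. We use three classical facts (see \cite{devore} for the first two in one variable). They pass to Hilbert-valued functions by duality. In (P1) and (P3), $f$ is holomorphic near $\Omega_s$ and $0<s\le s_0$.
\begin{enumerate}[label=(P\arabic*)]
\item Some $p\in\cP_k$, real if $f$ is real on $\Omega$, satisfies $\|f-p\|_{s/2}\le Cs^{-m}e^{-ks/2}\|f\|_s$. To see this, truncate the Chebyshev series, whose coefficient of multi-index $\beta$ has norm at most $2^me^{-s|\beta|}\|f\|_s$.
\item Every $p\in\cP_k$ satisfies Bernstein's bound $\|p\|_s\le e^{mks}\|p\|_0$. By Markov's derivative inequality, on each cube $\|p\|$ is at least half its maximum on a set of volume $ck^{-2m}$. For scalar $p$ this gives $\|p\|_0^2\le Ck^\nu\,\E p^2$ with $\nu=2m$. In the arcsine case it holds with $\nu=m$, because the orthonormal Chebyshev polynomials are uniformly bounded.
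\item The function $t\mapsto\log\|f\|_t$ is convex on $[0,s]$. This follows from the maximum principle and the three-lines theorem, applied to $w\mapsto f(\cos(w_1+w),\dots,\cos(w_m+w))$ for real $w_1,\dots,w_m$.
\end{enumerate}

The next lemma adapts the sampling argument of \cite{cohen}. Its event does not refer to any network. We write $\E_n$ and $\Var_n$ for sample moments.

\begin{lemma}\label{lem:sample}
For each $\epsilon_0>0$ there is $c_0>0$ such that, for $k=\lfloor c_0(n/\log n)^{1/\nu}\rfloor$, with probability at least $1-1/(2n)$,
\[
\big|(\E_n-\E)[\one_{Y=a}\,p\,p']\big|\le\epsilon_0\,(\E p^2\,\E p'^2)^{1/2}\qquad\text{for all $a$ and all real } p,p'\in\cP_k .
\]
\end{lemma}
\begin{proof}
Let $b(\omega)$ list an orthonormal basis of $\cP_k$. By (P2), $\|b\|^2\le Ck^\nu$. So the matrix $\one_{Y=a}bb^T$ has norm at most $Ck^\nu$ and second moment at most $Ck^\nu I$. By the matrix Bernstein inequality \cite{tropp}, its sample mean deviates by more than $\epsilon_0\le1$ with probability at most $2\dim(\cP_k)\exp(-c\epsilon_0^2n/k^\nu)$. Take $c_0$ small and sum over $a$.
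\end{proof}

We work on this event. For a function $f$ on $\Omega$, write $f_i=f(\omega_i)$ and define
\[
G_{ab}=\frac1{n^2}\sum_{x_i\in S_a,\,x_j\in S_b}\Gamma_{ij},\qquad
\cE_{ab}(f)=-\frac1{n^2}\sum_{x_i\in S_a,\,x_j\in S_b}\Gamma_{ij}(f_i-f_j)^2 .
\]
If $\epsilon_0$ is small, then for $a\neq b$, for $p\in\cP_k$ and for all weights $w_{ab}\in[1-e^{-B_*^2/8\sigma^2},1]$,
\begin{equation}\label{eq:coercive}
G_{ab}\le-c,\qquad \Var_np\le2\Var p,\qquad \sum_{a\ne b}w_{ab}\,\cE_{ab}(p)\ge c\Var p .
\end{equation}
The first two claims follow directly from Lemma~\ref{lem:sample} and (A2). For the third, we may assume $\E p=0$. Expanding the square expresses $\cE_{ab}(p)$ through the vectors $\E_n[(e_Y-\hat\pi)\one_{S_a}p^j]$ and their analogues for $S_b$, with $j=0,1,2$. Each is within $C\epsilon_0(\Var p)^{j/2}$ of its population value. By (A2),
\[
\cE_{ab}(p)\ge\gamma\,\E\big[\one_{S_a}(\omega)\one_{S_b}(\omega')(p(\omega)-p(\omega'))^2\big]-C\epsilon_0\Var p .
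\]
The expectation equals $\PP(S_a)\PP(S_b)$ times the sum of the two conditional variances and the squared difference of the conditional means. Its sum over $a\ne b$ is at least $c\Var p$, by the law of total variance.

\subsection{Layers that follow a collapsed layer}
Fix a base point $\omega_a\in\Omega$ in each region. For the output $r=r_l$ of a layer $l\ge2$, define the centers $v_a=r(\omega_a)$ and the edges $\Delta_{ab}=v_b-v_a$. Let $\Pi$ project onto the span of the edges. Put $B_2=\sqrt2$ and $B_{l+1}=T(B_l)$, so that $B_l\downarrow B_*$. On the cubes of region $a$ and their complex extensions, set
\[
h=r-v_a,\qquad \alpha=\max_{b\ne a}\frac{|h\cdot\Delta_{ab}|}{\|\Delta_{ab}\|^2}.
\]
The shape of the centers and the spread of the clusters are measured by
\[
\xi=\max_{a\ne b}\Big|\log\frac{\|\Delta_{ab}\|}{B_l}\Big|,\qquad [h]_s=\sup_{\Omega_s}\big(\alpha+\theta\|h\|\big),\qquad\delta=\|h\|_0 .
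\]
For $(\log n)^{-2}\le s\le s_0$, we call $r$ \emph{$s$-collapsed} if $\xi\le\xi_0$ and $[h]_s\le\theta\delta_0$. In that case $\delta\le\|h\|_s\le\delta_0$.

The small constants are chosen in the order $\xi_0,\epsilon_0,\theta,\delta_0$. The constants $c,C$ in Lemmas~\ref{lem:spectrum}--\ref{lem:step} do not depend on $\theta$ or $\delta_0$. We take $\xi_0$ so small that $\|\Delta_{ab}\|\ge0.9B_*$ and, for each $a$, the Gram matrix of $(\Delta_{ab})_{b\ne a}$ is at least $\frac14B_*^2I$. This is possible because at $\xi=0$ that matrix equals $\frac12B_l^2(I+\one\one^T)$. In particular $\Pi$ has rank $\tau-1$ and $\|\Pi h\|\le C\alpha$.

\begin{lemma}\label{lem:spectrum}
Let the input $r$ of a layer be $s$-collapsed, let $P'$ be any projection, and let $\cQ=\cQ(P')$.
\begin{enumerate}[label=(\alph*)]
\item For a constant $\lambda_0>0$, $\cQ$ has $\tau-1$ eigenvalues of size at least $\lambda_0$, and the others are $O(\delta)$. The projection $P_U$ onto the leading eigenspace $U$ satisfies $\|P_U-\Pi\|\le C\delta$.
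\item Suppose also that $\|P'\Delta_{ab}\|\ge B_*/2$ for all $a\ne b$. Then every unit vector $f\perp U$ in the nonnegative spectral subspace of $\cQ$ satisfies $f\cdot\cQ f\le e^{-ks/5}$ and $\|f\cdot h\|_0\le e^{-ks/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K'_{ab}=\exp(-\|P'\Delta_{ab}\|^2/2\sigma^2)\ge e^{-1/\sigma^2}$. On $S_a\times S_b$ we have $K^{P'}=K'_{ab}+O(\delta)$. So $\cQ$ is within $C\delta$ of $\frac12\sum_{a\ne b}|G_{ab}|K'_{ab}\Delta_{ab}\Delta_{ab}^T$, which lies between $c\Pi$ and $C\Pi$. Weyl's inequality and the Davis--Kahan theorem give (a).

For (b), identify a real vector $f$ with the function $f\cdot r$ on $\Omega$, and put $\mu(f)=\E_n[(e_Y-\hat\pi)f]$. Since the rows of $\Gamma$ sum to zero,
\[
f\cdot\cQ f=\|\mu(f)\|^2+\mathcal R(f),\qquad
\mathcal R(f)=\frac1{2n^2}\sum_{i,j}\Gamma_{ij}\big(1-K^{P'}(x_i,x_j)\big)(f_i-f_j)^2 .
\]
For $p\in\cP_k$, Eq.~\eqref{eq:coercive} gives
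\[
\mathcal R(p)\le-\tfrac12\sum_{a\ne b}(1-K'_{ab})\,\cE_{ab}(p)+C\delta\Var_np\le-c\Var p .
\]
We have $\|f\cdot r\|_s\le2\|f\|$. By (P1), the function $f$ is within $C\varepsilon\|f\|$ of some $p\in\cP_k$ on $\Omega$, where $\varepsilon=s^{-m}e^{-ks/2}$. The quadratic forms $\mathcal R$ and $\Var$ are bounded in the supremum norm. Therefore every vector $f$ satisfies
\begin{equation}\label{eq:penalty}
f\cdot\cQ f\le\|\mu(f)\|^2-c\Var f+C\varepsilon\|f\|^2 .
\end{equation}
Since $ks$ exceeds a fixed power of $n$, we have $\varepsilon\to0$.

The map $\mu$ takes values in the $(\tau-1)$-dimensional space of vectors with zero sum. By (a) and Eq.~\eqref{eq:penalty}, it is injective on $U$, and so it maps $U$ onto that space. Given $f$ as in (b), choose $u\in U$ with $\mu(u)=\mu(f)$. We have $f\cdot u=f\cdot\cQ u=0$, so Eq.~\eqref{eq:penalty} applied to $f-u$ yields
\[
f\cdot\cQ f+\lambda_0\|u\|^2+c\Var(f-u)\le C\varepsilon(1+\|u\|^2).
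\]
The three terms on the left are nonnegative, so each is $O(\varepsilon)$. Since $\Var u\le\|u\|^2$, it follows that $\Var f\le C\varepsilon$. The polynomial approximant of $f$ then has $\Var p\le C\varepsilon$, and (P2) gives $\|p-\E p\|_0\le Ck^{\nu/2}\sqrt\varepsilon$. Thus the oscillation of $f$ on $\Omega$ is at most $Ck^{\nu/2}s^{-m/2}e^{-ks/4}\le e^{-ks/5}$. This bounds $\|f\cdot h\|_0$.
\end{proof}

Call a projection \emph{admissible} if it equals $P_U+P_V$, where $U$ comes from some $P'$ that satisfies the hypothesis of (b), and $V\perp U$ lies in the nonnegative spectral subspace of $\cQ(P')$. Maximizing over unit vectors of $V$ gives
\begin{equation}\label{eq:tiny}
\|P_Vh\|_0\le e^{-ks/5},
\end{equation}
whatever the dimension of $V$.

\begin{lemma}\label{lem:admissible}
If the input of a layer is $s$-collapsed, then every greedy projection of width at least $\tau-1$ is admissible. So is the result of every ISM update with width at least $\tau-1$ or tolerance below $\lambda_0$.
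\end{lemma}
\begin{proof}
Uniformly over projections $P$,
\[
\cH(K^P)=\sum_{a,b}G_{ab}\,e^{-\|P\Delta_{ab}\|^2/2\sigma^2}+O(\delta).
\]
A greedy $P$ does at least as well as $\Pi$. Since $G_{ab}\le-c$ and $\|P\Delta_{ab}\|\le\|\Delta_{ab}\|\le\sqrt2$ for $a\ne b$, this forces $\|(I-P)\Delta_{ab}\|^2\le C\delta$. So $P'=P$ satisfies the hypothesis of Lemma~\ref{lem:spectrum}(b), and $\|(I-P)P_U\|\le C\sqrt\delta<1$.

Let $u$ be a unit vector in the range of $P$. Rotating $u$ toward a unit vector $u'$ in the kernel of $P$ preserves the rank, so optimality gives $u'\cdot\cQ(P)u=0$. The contractions $P-tuu^T$, $0\le t\le1$, are feasible by Lemma~\ref{lem:dilate}, so $u\cdot\cQ(P)u\ge0$. Thus $P$ commutes with $\cQ(P)$, and its range lies in the nonnegative spectral subspace. It also commutes with $P_U$. Then $(I-P)P_U$ is a projection of norm less than $1$, hence zero, and $P$ is admissible.

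For ISM, note that $\cQ(P')$ has finite rank in an infinite-dimensional space, so a step never selects a negative eigenvalue. By Lemma~\ref{lem:spectrum}(a), the range of its result contains the leading eigenspace $U$. That result therefore satisfies the hypothesis of (b), and the following step is admissible.
\end{proof}

With $u=B^2/2\sigma^2$, we have $d\log T/d\log B=u/(e^u-1)$. Let $\kappa_0<1$ be its maximum over $B\ge B_*/2$, and put $\kappa=(1+\kappa_0)/2$. A superscript $+$ refers to the next layer.

\begin{lemma}\label{lem:step}
The constants $\theta$ and $\delta_0$ can be chosen so that, if $r$ is $s$-collapsed and $P$ is admissible, then
\[
\xi^+\le\kappa_0(\xi+C\delta)\le\xi_0,\qquad [h^+]_t\le\kappa[h]_t+C\|P_Vh\|_t\quad(0\le t\le s).
\]
\end{lemma}
\begin{proof}
Since $(I-P)\Delta_{ab}=(I-P)(\Pi-P_U)\Delta_{ab}$, we have $\|P\Delta_{ab}-\Delta_{ab}\|\le C\delta$. The identity $\|\Delta^+_{ab}\|=T(\|P\Delta_{ab}\|)$ now gives $\xi^+\le\kappa_0(\xi+C\delta)$.

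Fix a point of $\Omega_t$ over region $a$, and let $\zeta=Ph$. Then $h^+=\Psi_\sigma(Pv_a+\zeta)-\Psi_\sigma(Pv_a)$. Since $\zeta=\Pi h+(P_U-\Pi)h+P_Vh$, Eq.~\eqref{eq:cauchy} gives, for a constant $C_1$,
\begin{equation}\label{eq:hplus}
\|h^+\|\le C_1\alpha+C\delta_0\|h\|+C\|P_Vh\| .
\end{equation}
Next let $u=\|P\Delta_{ab}\|^2/2\sigma^2$. By Eq.~\eqref{eq:psi},
\[
h^+\cdot\Delta^+_{ab}
=e^{-(\zeta-P\Delta_{ab})\cdot(\zeta-P\Delta_{ab})/2\sigma^2}-e^{-u}-e^{-\zeta\cdot\zeta/2\sigma^2}+1
=\frac{e^{-u}}{\sigma^2}\,h\cdot P\Delta_{ab}+O(\|h\|^2).
\]
After division by $\|\Delta_{ab}^+\|^2=2(1-e^{-u})$, the main term is $\frac{u}{e^u-1}\,(h\cdot P\Delta_{ab})/\|P\Delta_{ab}\|^2$. Hence
\begin{equation}\label{eq:aplus}
\alpha^+\le\kappa_0\alpha+C\delta_0\|h\| .
\end{equation}
Choose $\theta\le1$ with $\kappa_0+\theta C_1\le\kappa$. Then choose $\delta_0$ with $2C\delta_0\le\kappa\theta$ and $\kappa_0(\xi_0+C\delta_0)\le\xi_0$. Adding $\theta$ times Eq.~\eqref{eq:hplus} to Eq.~\eqref{eq:aplus} completes the proof.
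\end{proof}

\subsection{The second layer}
\begin{lemma}\label{lem:entry}
If $\sigma_0$ is small and $\sigma_2\in[1/n,\sigma_0]$, there is $s_2\ge c/\log(1/\sigma_2)$ such that, with probability at least $1-1/(2n)$, every greedy output $r_2$ is $s_2$-collapsed.
\end{lemma}
\begin{proof}
Put $t=\log(1/\sigma_2)\le\log n$. We may take $t$ to be larger than any given constant.

\emph{A good competitor.} By the Weierstrass theorem, some polynomial $p_a$ on $\R^d$ maps $S$ into $[0,1]$, is at least $3/4$ on $S_a$, and is at most $1/4$ on the other regions. By Hoeffding's inequality, $\sum_{i>j/2}\binom ji p_a^i(1-p_a)^{j-i}$ is within $e^{-j/8}$ of $\one_{S_a}$ on $S$. Multiply it by
\[
e^{-\|x\|^2/2\sigma_1^2}\sum_{i\le j}\frac{(\|x\|^2/2\sigma_1^2)^i}{i!}.
\]
The product is within $Ce^{-j/8}$ of $\one_{S_a}$ on $S$. It equals $e^{-\|x\|^2/2\sigma_1^2}$ times a polynomial of degree at most $Cj$ whose absolute coefficients sum to at most $C^j$. By Eq.~\eqref{eq:psi}, a monomial of degree $i$ times $e^{-\|x\|^2/2\sigma_1^2}$ has the form $f\cdot r_1(x)$ with $\|f\|\le\sigma_1^i\sqrt{i!}$. So the product is $f_a\cdot r_1(x)$ with $\|f_a\|\le e^{Cj\log j}$.

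Take $j=\lfloor\sqrt t\rfloor$, so that $\|f_a\|\le e^{t/2}$. Then $M=\sigma_2^2\,t\sum_{a<\tau}f_af_a^T$ is a contraction of rank at most $\tau-1$. Its kernel is at least $1-Cte^{-j/4}$ within regions and at most $e^{-t/4}$ across them. Thus $|K^M-K^0|\le Ce^{-c\sqrt t}$ on $S\times S$.

\emph{Uniform convergence.} With probability at least $1-1/(2n)$,
\begin{equation}\label{eq:unif}
|\cH(K^M)-\bar\cH(K^M)|\le n^{-1/4}\qquad\text{for all contractions }M.
\end{equation}
Indeed, by (P1), $r_1$ is within $n^{-2}$ on $\Omega$ of a piecewise polynomial whose coefficients span $J\le C(\log n)^m$ dimensions. Substituting it changes every kernel by $O(1/n)$. So does rounding the compression of $M$ to that span to an $n^{-3}$-net, which has at most $\exp(CJ^2\log n)$ elements. Replacing $\hat\pi$ by $\pi$ in $\Gamma$ changes $\cH$ by $O(\|\hat\pi-\pi\|)$. For each fixed kernel, the remaining statistic has mean $\bar\cH+O(1/n)$ and bounded differences $O(1/n)$. By McDiarmid's inequality, it and $\hat\pi$ deviate by $cn^{-1/4}$ with probability at most $Ce^{-c\sqrt n}$. A union bound proves Eq.~\eqref{eq:unif}.

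By (A2), $\bar\cH(K^0)-\bar\cH(K)\ge\gamma\,\E|K-K^0|$ whenever $0\le K\le1$. Comparing a greedy layer with the competitor, and using $n^{-1/4}\le e^{-t/4}$, we obtain
\begin{equation}\label{eq:L1}
\E|K_2-K^0|\le Ce^{-c\sqrt t}.
\end{equation}

\emph{From the mean to the supremum.} Write $r_2=\Psi_1(z)$ with $z=P_2r_1/\sigma_2$. Since $\|z\|_{s_0}\le Ce^t$, (P1) gives $p\in\cP_{j'}$ with $j'=\lceil Ct\rceil$ and $\|z-p\|_{s_0/2}\le e^{-t}$. Take two cubes of the same region, possibly equal, and let $A$ be the maximum of $\|p(\omega)-p(\omega')\|$ on their product. By (P2) in $2m$ variables, this norm is at least $A/2$ with probability at least $ct^{-4m}$. Eq.~\eqref{eq:L1} then gives
\[
1-\exp\big(-\tfrac12(A/2-2e^{-t})_+^2\big)\le Ct^{4m}e^{-c\sqrt t}.
\]
So $A=o(1)$ as $t\to\infty$, uniformly over greedy layers.

Put $s_2=1/(mj')$, which is at most $s_0/2$. By Bernstein's bound, $\|z-z(\omega_a)\|=o(1)$ on the part of $\Omega_{s_2}$ over region $a$. By Eq.~\eqref{eq:cauchy}, $\|h\|_{s_2}=o(1)$. Consequently $K_2=v_a\cdot v_b+o(1)$ on $S_a\times S_b$, and Eq.~\eqref{eq:L1} forces $v_a\cdot v_b=o(1)$ for $a\ne b$. Thus $\xi=o(1)$ and $[h]_{s_2}=o(1)$.
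\end{proof}

\subsection{Conclusion of the proof}
We work on the events of Lemmas~\ref{lem:sample} and~\ref{lem:entry}. Note that $ks_2\ge cN$.

\emph{Collapse persists.} Suppose that $r_l$ is $s$-collapsed with $s\ge s_2/2$. The next projection is admissible by Lemma~\ref{lem:admissible}, whether it is greedy or computed by ISM. We have $\|P_Vh\|_s\le1$. Interpolating with Eq.~\eqref{eq:tiny} by (P3) gives
\[
\|P_Vh\|_{s-C_2/k}\le\big(e^{-ks/5}\big)^{C_2/(ks)}=e^{-C_2/5}.
\]
Fix $C_2$ so that $Ce^{-C_2/5}\le(1-\kappa)\theta\delta_0$, with $C$ from Lemma~\ref{lem:step}. That lemma shows that $r_{l+1}$ is $(s-C_2/k)$-collapsed. Starting from $s_2$, we can take $\lfloor ks_2/(2C_2)\rfloor$ such steps while keeping $s\ge s_2/2$. This covers all depths up to $cN$.

\emph{Part I.} Let $\varpi_b$ be the vector with entries $\varpi_{ba}=\PP(X\in S_a\mid Y=b)$, and let $\bar r_b$ be the mean training output of label $b$. Then $\bar r_b=\sum_a\varpi_{ba}v_a+O(\epsilon_0+\delta_0)$. The centers form a nearly regular simplex, so for $x\in S_a$,
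\[
\|r_L(x)-\bar r_b\|^2=\tfrac12B_L^2\,\|e_a-\varpi_b\|^2+O(\xi_0+\epsilon_0+\delta_0).
\]
With these three constants small, it suffices to show $\|e_a-\varpi_a\|<\|e_a-\varpi_b\|$ for $b\ne a$. For $\tau\ge3$, (A2) gives
\[
\|e_a-\varpi_a\|^2\le2(1-\varpi_{aa})^2<\tfrac12<2\varpi_{bb}^2\le\|e_a-\varpi_b\|^2 .
\]
For $\tau=2$, (A2) implies that $\eta_1-\pi_1$ is positive on $S_1$ and negative on $S_2$. Hence $\varpi_{aa}>\PP(S_a)>\varpi_{ba}$, and the claim follows from $\|e_a-\varpi_b\|=\sqrt2\,(1-\varpi_{ba})$.

\emph{Part II.} Lemma~\ref{lem:step} with $t=0$ and Eq.~\eqref{eq:tiny} give $[h^+]_0\le\kappa[h]_0+Ce^{-cN}$. So at layer $L$ we have $\delta\le C(\kappa^L+e^{-cN})$. Since $\kappa_0<\kappa$, the recursion for $\xi$ gives the same bound for $\xi$. Also $|B_L-B_*|\le C\kappa_0^L$. Eq.~\eqref{eq:rate} now follows from $K_L(x,x')=1-\frac12\|r_L(x)-r_L(x')\|^2$.

In any network, distances at layer $2$ are at most $\sqrt2$, so distances at layer $L$ are at most $B_L$. Its kernel therefore lies in $[1-\frac12B_L^2,1]$. By the signs in (A2), its population HSIC is at most that of $1-\frac12B_L^2(1-K^0)$, which is $\bar\cH(K^*)+O(\kappa^L)$.

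\emph{Part III.} The argument above already covers ISM. If $\vartheta\in[e^{-cN},c]$ with $c$ small, Lemma~\ref{lem:spectrum} shows that every update on an $s_2$-collapsed input has $V=\{0\}$. By Lemma~\ref{lem:step}, every layer is then $s_2$-collapsed, and the proofs of Parts I and II apply at all depths. \qed

\section{Proof of Theorem \ref{thm:width}}\label{app:width}
We work on the same event, taking $\epsilon_0$ and $\delta_0$ smaller if needed. The $x_i$ are almost surely distinct, because level sets of a nonconstant analytic map are null. Put $b_i=\one_{y_i=1}-\hat\pi_1$, so that $\Gamma_{ij}=2b_ib_j$.

A \emph{group} of a layer is a maximal set of samples with the same output. Each group lies in one region. The \emph{charge} of a group $F$ is $\beta_F=\frac1n\sum_{i\in F}b_i$. Set $\tilde\beta_F=\beta_F$ in $S_1$ and $\tilde\beta_F=-\beta_F$ in $S_2$. Call $F$ \emph{right} if $\tilde\beta_F>0$ and \emph{wrong} if $\tilde\beta_F<0$. In each region the numbers $\tilde\beta_F$ have the same sum $\bar\beta$, and $\bar\beta\ge c$ by Lemma~\ref{lem:sample}.

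Consider a layer $2\le l\le cN$, and let $F,F'$ range over the groups of layer $l-1$. Gaussian features of distinct points are linearly independent. So $f\mapsto f\cdot r_{l-1}$ identifies $\cD$ with the functions on these groups, modulo constants. Under this identification, $\frac12\cQ(P_l)$ is the bilinear form
\begin{align*}
A(f,g)&=-\frac12\sum_{F,F'}\beta_F\beta_{F'}K_l(F,F')(f_F-f_{F'})(g_F-g_{F'})\\
&=\sum_{F,F'}\beta_F\beta_{F'}K_l(F,F')f_Fg_{F'}-\sum_F\tilde\beta_Fw_Ff_Fg_F ,
\end{align*}
where $w_F=\pm\sum_{F'}K_l(F,F')\beta_{F'}$, with the plus sign in $S_1$. Layer $l$ is collapsed. So $K_l$ is within $C\delta_0$ of the kernel equal to $1$ within regions and to $\rho=v_1\cdot v_2\le1-c$ across them. Hence $w_F=(1-\rho)\bar\beta+O(\delta_0)>0$.

Let $M$ be the compression of $P_l$ to $\cD$. With free widths it maximizes the objective over the convex set of contractions, so it also maximizes the linear function $\Tr(\cQ(P_l)\,\cdot\,)$ there. Thus $M$ is the identity on the positive spectral subspace $\cD_+$ and zero on the negative one.

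\emph{The number of wrong groups is conserved.} We show by induction that every layer has exactly $n_{\rm err}$ wrong groups and no group of zero charge. This is true for layer $1$, whose groups are singletons.

Let $E$ be a group of layer $l$. Let $u\ne0$ be supported on the groups $F\subset E$ and satisfy $\sum_F\tilde\beta_Fu_F=0$. Since $K_l$ and $w$ are constant on $E$,
\[
A(u,f)=-w_E\sum_{F\subset E}\tilde\beta_Fu_Ff_F\qquad\text{for all }f .
\]
This functional is nonzero. It vanishes on $\cD_+$, because functions in $\cD_+$ are constant on $E$. So $u$ lies in the nonpositive spectral subspace but not in the kernel, and $A(u,u)<0$. That is,
\begin{equation}\label{eq:fiber}
\sum_{F\subset E}\tilde\beta_Fu_F^2>0 .
\end{equation}
If $E$ contained two wrong groups, a function supported on those two would violate Eq.~\eqref{eq:fiber}. Suppose that $E$ contains one wrong group, with $\tilde\beta=-\beta'$, and right groups of total $\beta''>0$. Take $u=1/\beta'$ on the former and $u=1/\beta''$ on the latter. Eq.~\eqref{eq:fiber} gives $\beta''<\beta'$, so $E$ is wrong. If $E$ contains no wrong group, it is right. This completes the induction.

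\emph{The signature.} Now let $l\ge3$, so that $\rho\ge e^{-1/\sigma^2}$. Let $A_0$ be the form $A$ built from the two-valued kernel above, and put $\|f\|_\beta^2=\sum_F|\beta_F|f_F^2$. Since $\sum_F|\beta_F|\le1$, we have $|A(f,f)-A_0(f,f)|\le C\delta_0\|f\|_\beta^2$. If $\sum\tilde\beta_Fg_F=0$ on each region and $f=t\one_{S_1}+g$, then
\[
A_0(f,f)=\rho\bar\beta^2t^2-(1-\rho)\bar\beta\sum_F\tilde\beta_Fg_F^2 .
\]

First take any $u$ supported on the wrong groups, and on each region set $g=u-\bar\beta^{-1}\sum\tilde\beta_Fu_F$, the sum running over that region. On each region,
\[
\sum\tilde\beta_Fg_F^2=\sum\tilde\beta_Fu_F^2-\bar\beta^{-1}\Big(\sum\tilde\beta_Fu_F\Big)^2 .
\]
So $A_0(f,f)\ge c(t^2+\|u\|_\beta^2)$, while $\|f\|_\beta^2\le C(t^2+\|u\|_\beta^2)$. Hence $A$ is positive definite on a subspace of dimension $1+n_{\rm err}$.

Next take $t=0$ and $g$ supported on the right groups, with the two sum constraints. Then $A_0(g,g)\le-c\|g\|_\beta^2$. Each region has a right group, so $A$ is negative definite on a subspace whose dimension is the number of right groups minus $2$.

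The two dimensions add up to $\dim\cD$. Therefore $\cQ(P_l)$ is nonsingular on $\cD$ and $\dim\cD_+=1+n_{\rm err}$. It follows that $M$ is the projection onto $\cD_+$, which proves both parts. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
Let $j=\lceil n^{1/d}\rceil$. Since $(j+1)^d>n$, some nonzero polynomial $p$ of degree at most $j$ in each variable vanishes at every $x_i$. Scale it so that the maximum of $|p|$ on the given cube is $1$, attained at $x^*$. Expanding in Chebyshev polynomials shows that its absolute coefficients sum to at most $C^j$. As in Lemma~\ref{lem:entry}, $p(x)e^{-\|x\|^2/2\sigma_1^2}=f\cdot r_1(x)$ with $\|f\|\le e^{Cj\log j}$. Let $R_l$ be the distance from $r_l(x^*)$ to the affine hull of the points $r_l(x_i)$. Testing against $f$ gives $R_1\ge e^{-Cj\log j}$.

Given $r_l$, take an optimal contraction $M$ on $\cD$ for the next layer. Let $u\perp\cD$ be the unit vector from the affine hull toward $r_l(x^*)$. Apply Lemma~\ref{lem:dilate} to $M+uu^T$ on $\cD\oplus\R u$. The resulting projection $P$ is greedy. Moreover $Pr_l(x^*)=\bar z+R_lPu$, where $\bar z$ lies in the affine hull of the projected samples and $Pu$ is a unit vector orthogonal to $P\cD$. Therefore
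\[
K_{l+1}(x^*,x_i)=e^{-R_l^2/2\sigma_{l+1}^2}\;\Psi_{\sigma_{l+1}}(\bar z)\cdot r_{l+1}(x_i)\qquad\text{for all }i .
\]
So $K_{l+1}(x^*,x_i)\le e^{-R_l^2/2\sigma^2}$. The projection of $r_{l+1}(x^*)$ onto the span of the sample outputs obeys the same bound in norm, which gives
\[
R_{l+1}^2\ge1-e^{-R_l^2/\sigma^2}\ge\min(\lambda R_l^2,\,c)
\]
for constants $\lambda>1$ and $c>0$, because $\sigma<1$. Thus $R_l^2\ge c$ for all $l\ge Cj\log j$, and the claim follows. \qed

\section{Proof of Theorem \ref{thm:e2e}}\label{app:e2e}
We first build a network that nearly attains the training optimum, using the branching-process description of compositional kernels \cite{liang}. We then show that any network that does as well errs on a ball around many mislabeled samples, in the spirit of \cite{rakhlin}.

Let $\bar r_a$ and $V_a$ be the mean and the total variance of the training outputs with label $a$. Every network satisfies
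\begin{equation}\label{eq:means}
\cH(K_L)=2(\hat\pi_1\hat\pi_2)^2\|\bar r_1-\bar r_2\|^2,\qquad \|\bar r_1-\bar r_2\|^2+V_1+V_2\le B_L^2 .
\end{equation}
The inequality holds because its left side is the mean squared distance between outputs with different labels. Let $R^*>0$ be the Bayes error. With probability at least $1-\epsilon/3$, we have $\hat\pi_a\ge\pi_a/2$ and $n_{\rm err}\ge\frac34R^*n$. We choose, in this order, a small $\epsilon'>0$, a large integer $J$, a small $\iota>0$, and the constant $C$ of the theorem. Put $j=L-J\ge2$.

\emph{Localized features.} Let $P_2=\dots=P_j=I$. Then $K_j=\varphi_j(K_1)$, where $\varphi_1(u)=u$ and $\varphi_l=\exp((\varphi_{l-1}-1)/\sigma_l^2)$. So $\varphi_j$ is the probability generating function of an integer variable $Z\ge0$. Differentiating at $1$ gives $\E Z=\Lambda_j^2$ and
\[
\frac{\varphi_l''(1)}{\varphi_l'(1)^2}=1+\sigma_l^2\,\frac{\varphi_{l-1}''(1)}{\varphi_{l-1}'(1)^2}\le\frac1{1-\sigma^2}.
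\]
By the Paley--Zygmund inequality, $w=\PP(Z\ge\Lambda_j^2/2)$ is at least a positive constant that depends only on $\sigma$.

All layer outputs have unit norm. So by Eq.~\eqref{eq:psi}, $r_j$ is an orthogonal sum of constant multiples of tensor powers of $r_1$. Let $\psi$ be the sum of the terms of power at least $\Lambda_j^2/2$, and put $G(x,x')=\psi(x)\cdot\psi(x')=r_j(x)\cdot\psi(x')$. Then
\[
G(x,x)=w,\qquad 0\le G(x,x')\le\exp\big(-\Lambda_j^2\|x-x'\|^2/4\sigma_1^2\big).
\]
Call $x$ \emph{isolated} if $\sum_{i:\,x_i\ne x}G(x,x_i)\le\iota$. Since the density is bounded, this sum has mean $O(n\Lambda_j^{-d})$, both for a sample and for a fresh point. As $\Lambda_j=\sigma^J\Lambda_L$, the mean is as small as we wish once $C$ is large. Apply Markov's inequality twice. With probability at least $1-\epsilon/3$, the points that are not isolated make up at most a fraction $\iota$ of the sample and of the population.

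\emph{A memorizing network.} Let $\mathcal I$ be the set of isolated samples with label $2$, and let $P_{j+1}$ project onto the span of their vectors $\psi(x_i)$. By Gershgorin's theorem, the Gram matrix of these vectors is at least $(w-\iota)I\succeq\frac w2I$. Hence $\|P_{j+1}r_j(x)\|^2$ equals $w$ on $\mathcal I$, and is at most $2\iota^2/w$ at every other isolated point.

Let $P_{j+2}$ project onto the line through $\Psi_\sigma(0)$. The coordinate along this line is $\exp(-\|P_{j+1}r_j(x)\|^2/2\sigma^2)$. It equals $e^{-w/2\sigma^2}$ on $\mathcal I$ and $1-O(\iota^2)$ at the other isolated points. Let all remaining projections be the identity. The two coordinate values $1$ and $e^{-w/2\sigma^2}$ lead to final outputs $o_1$ and $o_2$ at distance $T^{J-1}(1-e^{-w/2\sigma^2})$, which tends to $B_*$ as $J\to\infty$. The points of $\mathcal I$ are sent to $o_2$, and the other isolated points to within $O(\iota^2\sigma^{-J})$ of $o_1$.

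With $J$ large and then $\iota$ small, each $\bar r_a$ is as close to $o_a$ as we wish, and
\[
\|\bar r_1-\bar r_2\|^2\ge B_*^2-\epsilon',\qquad B_L^2\le B_*^2+\epsilon' .
\]
By Eq.~\eqref{eq:means}, this network is within $\epsilon'\le\epsilon$ of the maximum. It assigns label $1$ to every isolated point outside $\mathcal I$. This proves Part II.

\emph{Every maximizer.} An end-to-end network does at least as well as this one. By Eq.~\eqref{eq:means}, it has $\|\bar r_1-\bar r_2\|\ge0.9B_*$ and $V_1+V_2\le2\epsilon'$. Call a sample \emph{fitted} if $\|r_L(x_i)-\bar r_{y_i}\|\le B_*/8$. By Chebyshev's inequality, the fraction of samples that are not fitted is at most $128\epsilon'/B_*^2$, and we make this smaller than $\min(\epsilon,R^*/4)$. The map $r_L$ is $(\Lambda_L/\sigma_1)$-Lipschitz. So the network predicts $y_i$ on the ball of radius
\[
t=\frac{\sigma_1B_*}{8\Lambda_L}
\]
around each fitted sample. In particular its training error is at most $\epsilon$.

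The expected fraction of samples that lie within $2t$ of another sample is $O(n\Lambda_L^{-d})$. For $C$ large, this fraction is at most $R^*/4$ with probability at least $1-\epsilon/3$, and that event does not depend on the network. At least $R^*n/4$ mislabeled samples are then fitted and have disjoint balls. By (B), each ball meets the region of its center in a set of probability at least $ct^d$. On that set the prediction is not the Bayes label, so the conditional error exceeds the Bayes error by at least $\gamma$. The excess risk is therefore at least $\frac14\gamma R^*n\cdot ct^d\ge c'n\Lambda_L^{-d}$, which proves Part I. \qed

\end{document}
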